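# A SHORT PROOF OF CONSISTENCY FOR THE PENALIZED UNIMODAL DENSITY ESTIMATOR AND ITS MODE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meyer (2001) showed that a penalized maximum likelihood step function estimates a unimodal density consistently in Hellinger distance, and also locates its unknown mode. We give a simpler proof, based on the fourth root of the likelihood ratio, whose only probabilistic ingredient is a variance calculation. It applies to every bounded unimodal density $f$ with $\int\sqrt f\,dx<\infty$, for penalty parameters with $\alpha_n\to0$ and $n\alpha_n\to\infty$, and it yields a rate. Consistency of the estimated mode follows when $f$ has a unique mode and is continuous there. A separate short argument removes the condition on $\sqrt f$ for convergence in probability.

*Key words and phrases:* Hellinger distance, maximum penalized likelihood, mode estimation, spacings, unimodal density estimation.

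## 1. Introduction

Suppose that $n$ independent observations, with ordered values $x_1<\cdots<x_n$, are drawn from a bounded density $f$ that is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$. We call a function of this shape unimodal with mode $\mu$. The problem is to estimate both $f$ and $\mu$.

For known $\mu$, the likelihood is maximized by the step function of Grenander (1956). Woodroofe and Sun (1993) corrected its overshoot at the mode with a penalty. For unknown $\mu$ the likelihood is unbounded, and remedies were given by Wegman (1970), Bickel and Fan (1996), Birgé (1997) and Shao (2001). Meyer (2001) maximized a penalized likelihood over unimodal step functions with jumps at the data. Her main result (Theorem 3 and Corollary 4 there) is that this estimator is Hellinger consistent and that its mode converges to $\mu$. She assumes that $f$ is continuous and strictly unimodal with $\int\sqrt f\,dx<\infty$, and that the penalty parameter satisfies $\alpha_n\searrow0$ and $n\alpha_n\nearrow\infty$.

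Meyer's proof replaces the logarithm of the estimate $g$ by $\log(g+\epsilon)$. It then needs a lemma for the error caused by $\epsilon$, an integration by parts, the rate of convergence of the empirical distribution function, the law of large numbers for $\log f$, and a bound on the height of $g$ taken from the isotonic regression formula. The simplest version of this argument known to us is Theorem 3.1 of Pal, Woodroofe and Meyer (2007), which has the same structure and takes a height bound as a hypothesis. Both proofs start by comparing the likelihood of the estimate with that of $f$. For Meyer's estimator this step, her (18), needs a further argument, since $f$ need not be one of the competing step functions.

We work with $(g/f)^{1/4}=g^{1/4}f^{-1/4}$ instead. The first factor is unimodal. The second is a fixed weight, whose second moment is exactly $\int\sqrt f\,dx$. One variance calculation therefore controls the sampling error, and the penalty absorbs the dependence of that error on the height of $g$. The proof consists of one lemma and two lines of inequalities, and uses none of the five ingredients listed above. It also supplies the likelihood comparison.

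Bounding the Hellinger distance through a root of the likelihood ratio is a standard device; see van de Geer (1993) for the square root. Our lemma is the classical bracketing of monotone functions, with a weight. Deleting one observation is an idea from the modified likelihood, as in Bickel and Fan (1996). The contribution here is the choice of exponent and its combination with the penalty.

Section 2 defines the estimator and states the theorem, and Section 3 deduces consistency of the mode. Section 4, on which the earlier sections do not depend, treats heavy tails and the case of known mode. The longer proofs are collected in Section 5.

## 2. The Penalized Estimator

Let $I_i=(x_{i-1},x_i]$, with length $|I_i|$, for $i=2,\ldots,n$. Let $\Theta_m$ be the set of positive vectors $\theta$ with
$$\theta_2\le\cdots\le\theta_m\ge\cdots\ge\theta_n,\qquad \sum_{i=2}^n\theta_i|I_i|=1 .$$
For a penalty parameter $\alpha=\alpha_n>0$, put
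$$\ell(\theta)=\sum_{i=2}^n\log\theta_i-n\alpha\max_i\theta_i .$$
With the mode unknown, $\hat\theta$ is any measurable choice of a maximizer of $\ell$ over $\Theta_2\cup\cdots\cup\Theta_n$. A maximizer exists, because the nonempty sets $\{\ell\ge c\}$ are compact. The estimator $\hat f_n$ equals $\hat\theta_i$ on $I_i$ and vanishes off $(x_1,x_n]$. The condition on the penalty is
$$\alpha_n\to0\quad\text{and}\quad n\alpha_n\to\infty. \tag{1}$$

Write $M=f(\mu)$, $\hat M=\max_i\hat\theta_i$ and $R=x_n-x_1$. The Hellinger distance is given by
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx=2-2\int\sqrt{fg}\,dx,$$
and the Cauchy–Schwarz inequality gives $\int|f-g|\,dx\le2h(f,g)$.

**Theorem 1.** *Let $f$ be a bounded unimodal density with $\int\sqrt f\,dx<\infty$. There are random variables $D_n\ge0$ with $ED_n=O(n^{-1/3})$ such that, with probability one, for every $\alpha>0$,*
$$h^2(f,\hat f_n)\le\alpha\Big(M+\frac1R\Big)+\frac4n+3\Big(\frac{D_n^4}{\alpha}\Big)^{1/3}. \tag{2}$$
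*In particular, under* (1),
$$h^2(f,\hat f_n)=O_p\big(\alpha_n+n^{-1/9}(n\alpha_n)^{-1/3}\big)\to^p0 .$$

This contains Theorem 3 of Meyer (2001), without requiring continuity or strict unimodality. Two remarks after the proof show that the convergence is also almost sure, and that consistency persists if the modal interval is selected by the unpenalized likelihood.

## 3. Estimation of the Mode

Let $\hat\mu_n$ be any point at which $\hat f_n$ is largest. Meyer's choice is the midpoint of the modal interval.

**Corollary 1.** *Assume* (1) *and the conditions of Theorem* 1. *If $f$ is continuous at $\mu$ and $f(x)<f(\mu)$ for all $x\ne\mu$, then $\hat\mu_n\to^p\mu$.*

**Proof.** Fix $\delta>0$ and let $\eta=\int_\mu^{\mu+\delta}[f(x)-f(x+\delta)]\,dx$. The integrand is nonnegative, and positive near $\mu$, so $\eta>0$. If $\hat\mu_n>\mu+2\delta$, then $\hat f_n$ is nondecreasing on $[\mu,\mu+2\delta]$, so the same integral for $\hat f_n$ is at most zero. Hence $\eta\le\int|f-\hat f_n|\,dx\le2h(f,\hat f_n)$, an event whose probability tends to zero. The case $\hat\mu_n<\mu-2\delta$ is symmetric. ∎

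## 4. Heavy Tails and Known Mode

Let $F$ be the distribution function of $f$. If $\mu$ is known and $0<F(\mu)<1$, then eventually $\mu\in I_m$ for some $m$. The *known-mode estimator* maximizes $\ell$ over that $\Theta_m$ alone.

Up to a constant, $\sum\log\theta_i$ is the logarithm of the product of the probabilities assigned to the $I_i$. Thus $\ell$ is a penalized form of the maximum product of spacings criterion, which Shao (2001) applied to unimodal distributions. Borrowing this point of view removes the tail condition.

**Theorem 2.** *Let $f$ be a bounded unimodal density and assume* (1). *Then $h(f,\hat f_n)\to^p0$. The same holds for the known-mode estimator when $0<F(\mu)<1$.*

Consequently Corollary 1 holds without the condition $\int\sqrt f\,dx<\infty$. We also recover Meyer's result that the known-mode estimator does not spike.

**Proposition 1.** *Let $f$ be a bounded unimodal density that is continuous at $\mu$, and assume* (1). *The known-mode estimator satisfies $\hat f_n(x)\to^pf(x)$ at every continuity point $x$ of $f$, including $x=\mu$.*

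## 5. Proofs

Write $Pv=\int vf\,dx$ and $P_nv=n^{-1}\sum_{i=1}^nv(x_i)$, and identify a set with its indicator. We work on the event, of probability one, that the $x_i$ are distinct and all $f(x_i)>0$.

**Proof of Theorem 1**

**Lemma 1.** *Let $w\ge0$ and $Pw^2<\infty$. There are random variables $D_n\ge0$ with $ED_n=O(n^{-1/3})$ such that, simultaneously for all bounded unimodal $u\ge0$,*
$$P_n(uw)\le P(uw)+D_n\sup u .$$

**Proof.** Cut the line into $K=\lceil n^{1/3}\rceil$ intervals $C_j$ with $P(w1_{C_j})=Pw/K$, and put $Z_j=(P_n-P)(w1_{C_j})$. Let $a_j$ and $b_j$ be the infimum and supremum of $u$ on $C_j$. Unimodality gives $\sum(b_j-a_j)\le2\sup u$, so
$$P_n(uw)-P(uw)\le\sum_jb_jZ_j+\sum_j(b_j-a_j)\frac{Pw}K\le\Big(\sum_j|Z_j|+\frac{2Pw}K\Big)\sup u .$$
Call the last parenthesis $D_n$. Since $EZ_j^2\le P(w^21_{C_j})/n$, the Cauchy–Schwarz inequality gives
$$ED_n\le(KPw^2/n)^{1/2}+2Pw/K=O(n^{-1/3}).\qquad∎$$

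**Proof of the Theorem.** Delete one sample point at which $f(x_i)$ is largest, and call the others $y_2<\cdots<y_n$. By unimodality, $y_i$ is an endpoint of $I_i$ and $f\ge f(y_i)$ on $I_i$. The vector $(f(y_i))$ is therefore unimodal, with $\sum f(y_i)|I_i|\le1$. Adding a suitable constant from $[0,1/R]$ to its entries makes it a competitor, with maximum at most $B=M+1/R$. Hence
$$\sum_{i=2}^n\log\hat\theta_i-n\alpha\hat M\ge\sum_{i=2}^n\log f(y_i)-n\alpha B. \tag{3}$$

Let $g$ equal $\hat f_n$, except that at each sample point it takes the larger one-sided limit. Then $g$ is unimodal with maximum $\hat M$, and $g(y_i)\ge\hat\theta_i$. Put $u=g^{1/4}$ and $w=f^{-1/4}1_{\{f>0\}}$, so that $Pw^2=\int\sqrt f\,dx<\infty$. From (3) and $\log z\le4z^{1/4}-4$,
$$\alpha\hat M-\alpha B\le\frac1n\sum_{i=2}^n\log\frac{g(y_i)}{f(y_i)}\le4P_n(uw)-4+\frac4n. \tag{4}$$
On the other hand, Lemma 1 gives
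$$4P_n(uw)\le4\int g^{1/4}f^{3/4}dx+4D_n\hat M^{1/4}\le\big[4-h^2(f,\hat f_n)\big]+\big[\alpha\hat M+3(D_n^4/\alpha)^{1/3}\big]. \tag{5}$$
The two brackets come from the arithmetic–geometric mean inequality, in the forms $4g^{1/4}f^{3/4}\le2\sqrt{gf}+2f$ and $4a^{1/4}b^{3/4}\le a+3b$.

Substituting (5) into (4) cancels $\alpha\hat M$ and leaves (2). The last assertion follows because $D_n=O_p(n^{-1/3})$ and $R$ is nondecreasing in $n$. ∎

**Remark 1.** Under (1), the convergence in Theorem 1, and hence in Corollary 1, is almost sure. In Lemma 1, use one partition with $K=\lceil2^{r/3}\rceil$ for all $n$ in $(2^{r-1},2^r]$. For this partition $n\sum_j|Z_j|$ is a nonnegative submartingale in $n$, with mean $O(2^{2r/3})$ at $n=2^r$. By Doob's maximal inequality, it exceeds $2^{0.7r}$ somewhere in the block with probability $O(2^{-r/30})$. The Borel–Cantelli lemma gives $D_n=O(n^{-0.3})$ almost surely, and (2) applies.

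**Remark 2.** One may instead maximize $\ell$ on each $\Theta_m$, and then select the fit with the largest $\sum\log\theta_i$. In that case (3) holds with the term $n\alpha\hat M$ omitted, and the same steps give
$$h^2(f,\hat f_n)\le\alpha B+4/n+4D_n\hat M^{1/4}.$$
Averaging $\hat\theta$ with the constant vector $1/R$ keeps it in $\Theta_m$. This lowers $\sum\log\theta_i$ by at most $n\log2$, and lowers the penalty by $n\alpha(\hat M-1/R)/2$. Optimality therefore forces $\hat M\le1/R+2/\alpha$, which is $O(n)$ under (1). So this version is also consistent under the conditions of Theorem 1, and Corollary 1 applies to it.

**Proof of Theorem 2.** Keep $y_i$ and $u$ as above. Put $q_i=P(I_i)$, $p_i=\hat\theta_i|I_i|$ and $t_i=q_i/|I_i|$. If $\mu\in I_m$ for some $m$, reset $t_m=M$, so that $t$ is unimodal with peak at $m$. If there is no such $m$, then $t$ is monotone. In either case $f(y_i)\le t_i\le M$.

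The total mass $s=\sum t_i|I_i|$ satisfies $F(x_n)-F(x_1)\le s\le1+M|I_m|$, the last term being absent if there is no $m$. If $0<F(\mu)<1$, then $|I_m|\to0$ almost surely; otherwise there is almost surely no $m$. Thus $s\to1$. The vector $t/s$ is a competitor for either estimator, so, as in (4),
$$\alpha\hat M\le\frac4n\sum_{i=2}^n(\hat\theta_i/t_i)^{1/4}-4+o_p(1).$$

Fix $\delta>0$, and let $T=\{i:f(y_i)<\delta\}$. The terms with $i\notin T$ contribute at most $4P_n(uw)$, where now $w=f^{-1/4}1_{\{f\ge\delta\}}$. This weight is bounded, so (5) holds for it. For $i\in T$, use $\hat\theta_i/t_i\le p_i/q_i$. We obtain
$$h^2(f,\hat f_n)\le4S_n+o_p(1),\qquad S_n=\frac1n\sum_{i\in T}(np_i)^{1/4}(nq_i)^{-1/4}.$$

Each $q_i$ is a uniform spacing, with density $n(1-q)^{n-1}$. Hence $nq_i$ has density at most one, and $E(nq_i)^{-1/2}\le\int_0^1z^{-1/2}dz+1=3$. Also $\sum p_i=1$ and $E|T|\le nP\{f<\delta\}$. Hölder's inequality with exponents $4,2,4$, applied jointly to the sum and the expectation, gives
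$$ES_n\le\sqrt3\,\big(P\{f<\delta\}\big)^{1/4}.$$
Apply Markov's inequality, let $n\to\infty$, and then let $\delta\to0$. ∎

**Proof of Proposition 1.** Continuity at $\mu$ gives $0<F(\mu)<1$, so $\int|\hat f_n-f|\,dx\to^p0$ by Theorem 2. For $x\ne\mu$ and $0<\delta<|x-\mu|$, the value $\hat f_n(x)$ lies between the averages of $\hat f_n$ over $[x-\delta,x]$ and $[x,x+\delta]$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim at such continuity points. Likewise $\hat M=\hat f_n(\mu)$ is at least the average over $[\mu,\mu+\delta]$, so $\hat M\ge M-o_p(1)$. It remains to show that $\Pr\{\hat M\ge\lambda M\}\to0$ for each $\lambda>1$.

Let $J$ be the interval on which $\hat f_n=\hat M$; it contains $\mu$. Let $k$ be the number of observations in $J$, and let $p=\hat M|J|$. Multiply $\hat f_n$ by $1-\epsilon$ on $J$, and renormalize by dividing by $1-\epsilon p$. For small $\epsilon>0$ the result stays in $\Theta_m$, so the derivative of $\ell$ at $\epsilon=0$ is nonpositive. That is,
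$$k\ge(n-1)p+n\alpha\hat M(1-p). \tag{6}$$

Suppose $\hat M\ge\lambda M$. Then $P(J)\le p/\lambda$, so $(1-1/\lambda)p\le\int|\hat f_n-f|\,dx$. Outside an event of vanishing probability we therefore have $p\le1/2$, and (6) gives
$$k-\lambda nP(J)\ge n\alpha M/2-1=:2L_n,\qquad L_n\to\infty .$$
Split $J$ at $\mu$. One of the two pieces contains some number $j\ge L_n$ of observations and has $P$-measure at most $j/(\lambda n)$. Thus at least $j$ of the uniform variables $F(x_i)$ fall in the interval of length $j/(\lambda n)$ immediately to the left, or immediately to the right, of $F(\mu)$.

For fixed $j$ and a fixed side, this count $N$ is binomial with mean at most $j/\lambda$. Hence
$$\Pr\{N\ge j\}\le\lambda^{-j}E\lambda^N\le\rho^j,\qquad\rho=e^{1-1/\lambda}/\lambda<1 .$$
It follows that $\Pr\{\hat M\ge\lambda M\}\le o(1)+2\sum_{j\ge L_n}\rho^j\to0$. ∎
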